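# How Universal Is Two-Fold Noise? Dimension-Free Bounds for the Gaussian Mechanism with a Hidden Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

The R²DP framework draws the variance of differentially private noise at random, on the premise that the resulting *two-fold* distributions can approximately replace all others. We ask whether this premise holds for vector queries, where the variance is a covariance matrix. We show that it holds up to a factor that depends on δ and not on the dimension.

If the sensitivity set and the error norm are invariant under sign changes, every (ε,δ)-private noise can be replaced by a (2ε,√δ)-private Gaussian with a hidden covariance. The error grows by a factor $O(\sqrt{\log\log(1/\delta)})$, and this is optimal. For arbitrary sets and norms, a factor $O(\log(1/\delta))$ suffices with no loss in privacy. Against noise of concentrated type, the worst-case factor is $\Theta(\sqrt{\log(1/\delta)})$. We also determine, up to constants, the best two-fold error for $d$ counting queries in every $\ell_p$ metric with $2\le p\le\infty$, including under pure differential privacy.

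## 1 Introduction

Differential privacy (DP) [2] is most often enforced by adding noise, and the best noise depends on how its recipient measures error. Mohammady et al. [1] proposed to avoid a separate search for each metric. Their R²DP framework keeps a Laplace or Gaussian *first fold* and optimizes only a *second fold*, the distribution of its variance. Their analysis treats a single real-valued query.

For many queries, it is doubtful that such a family is rich enough. On $d$ counting queries, the maximum error of the Gaussian mechanism exceeds the optimum by a factor $\sqrt{\log d}$. The known remedies use noise with much lighter tails [12, 13], or correct the worst answers afterwards [11, 14]. Randomizing a variance only makes tails heavier. This leads to our question:

> If the second fold may choose the whole covariance matrix, how close does two-fold noise come to the best noise for a given metric?

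### 1.1 Hiding the Covariance

The idea is that a secret covariance can have very low rank. Our noise is $Vg$, where $V$ is a hidden random matrix and $g$ has only $O(\log(1/\delta))$ Gaussian entries. The privacy comes from $V$. The vector $g$ only has to be long enough that it is small with probability at most δ. The error then involves a maximum over $O(\log(1/\delta))$ Gaussians rather than $d$ of them.

The same picture explains the lower bounds. An accurate Gaussian has most of its variance in a few directions, so it is unusually small with noticeable probability. No private noise can behave in this way.

### 1.2 Contributions

Write $t=\ln(1/\delta)$ and $m=\min(d,t)$.

1. For sign-invariant problems, we convert any private noise to two-fold noise at a cost $O(\sqrt{\ln 2m})$ in error (Theorem 4.1).
2. For arbitrary problems, we give a conversion of cost $O(t)$, or $O(\sqrt t)$ for concentrated noise (Theorem 4.2).
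3. We prove an exponential small-ball bound for private noise (Theorem 4.3).
4. We find the optimal two-fold error in two case studies. They show that the factors $\sqrt{\ln 2m}$ and $\sqrt t$ cannot be improved (Theorems 5.1 and 5.2).

Section 2 gives background, Section 3 the constructions, Section 4 their guarantees, and Section 5 their tightness. Sections 6 and 7 discuss related work and what remains open. The proofs are in the appendices.

## 2 Preliminaries

The letters $c,C$ denote positive absolute constants, which may change between lines unless subscripted. We write $|x|$ and $x\odot y$ for coordinatewise absolute value and product, and $Z$ for an independent standard Gaussian vector. **Throughout, $0<\epsilon\le1$ and $0\le\delta\le c_0\epsilon^2$**, for a sufficiently small $c_0$. When $\delta=0$, we set $t=\infty$. The symbol $d_0$ denotes a sufficiently large absolute constant.

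### 2.1 Differential Privacy

Write $P\preceq_{\epsilon,\delta}Q$ if $\mathbb P(P\in B)\le e^\epsilon\,\mathbb P(Q\in B)+\delta$ for all measurable $B$. The inequality then also holds for test functions with values in $[0,1]$.

Let $K\subset\mathbb R^d$ be an origin-symmetric convex body containing the differences between the answers to a query on adjacent datasets.

**Definition 2.1.** A noise $X$ is *(ε,δ)-private* for $K$ if $X+v\preceq_{\epsilon,\delta}X$ for all $v\in K$. It is *concentrated* if it is also $(0,\epsilon/\sqrt t)$-private.

By Pinsker's inequality, every $\rho$-zCDP noise calibrated by the usual rule $\rho+2\sqrt{\rho t}\le\epsilon$ [15] is concentrated.

We use two standard facts about an (ε,δ)-private $X$. It is $(0,\tanh(\epsilon/2)+\delta)$-private, and by group privacy,
$$X/\lfloor1/\epsilon\rfloor\ \text{ is }(1,\sqrt\delta)\text{-private}.\tag{1}$$

### 2.2 Baseline Mechanisms

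**Spherical noise.** Let $K\subset[-1,1]^d$. If $t\le d$, take $\sigma Z$ with $\sigma=C\sqrt{dt}/\epsilon$. Otherwise take the $(\epsilon,0)$-private density proportional to $e^{-\epsilon\|y\|_2/\sqrt d}$ [8]. This is the law of $\sigma Z$ with $\sigma^2\sim(d/\epsilon^2)\chi^2_{d+1}$. In both cases the noise is (ε,δ)-private and $\mathbb E\sigma\le C\sqrt{dm}/\epsilon$.

**Theorem 2.2** (Dagan and Kur [13, Theorem 1.1], special case). If $d\ge d_0$ and $t\le\sqrt d$, some (ε,δ)-private noise for $[-1,1]^d$ satisfies $\|X\|_\infty\le C\sqrt{dt}/\epsilon$ almost surely.

### 2.3 Utility Metrics

The *error* of $X$ in a norm is $\mathbb E\|X\|$. A norm or body is *sign-invariant* if it is unchanged by flipping signs of coordinates. Examples are the weighted $\ell_p$ norms and the Mallows metric
$$\|y\|_{(p)}=\Big(\tfrac1d\sum_j|y_j|^p\Big)^{1/p},\qquad \|y\|_{(\infty)}=\|y\|_\infty.$$

## 3 The Hidden-Covariance Framework

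### 3.1 Notions and Notations

**Definition 3.1.** A noise is *two-fold* if it is distributed as $\Sigma^{1/2}Z$ for a random positive semidefinite matrix $\Sigma$ independent of $Z$.

The law of $\Sigma$ is public, and its sampled value must stay secret. A Laplace variable is a Gaussian with an exponentially distributed variance. The definition therefore includes the mechanisms of [1], with independent or shared scales, and all their linear images.

### 3.2 The Framework

Both constructions start from a given noise $X$ with finite mean. All samples are independent.

**Construction I (sign-invariant problems).** Let $\Lambda$ be a large absolute constant, and let $h(x)=\cos^2(\pi x/2)\mathbf 1_{[-1,1]}(x)$.

- **Step 1.** Sample $X$. Put $\mu=\mathbb E|X|\in\mathbb R^d$ and $b=\Lambda\mu+|X|$. If $t\ge20d$, return $Y=\Lambda b\odot Z$.
- **Step 2.** Otherwise, put $n=\lceil40t\rceil$. For $j\le d$ and $r\ge1$, sample $I_{jr},I'_{jr}$ uniformly from $\{1,\dots,n\}$, and $U_{jr},U'_{jr}$ from the density $h$.
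- **Step 3.** Sample a standard Gaussian $g\in\mathbb R^n$. Put $\Gamma_j=\sum_{r\ge1}r^{-2}U_{jr}\,g_{I_{jr}}$, and define $\Gamma'_j$ likewise from the primed variables. Return
$$Y=\Lambda b\odot\Gamma+\Lambda\mu\odot\Gamma'.\tag{2}$$

**Construction II (arbitrary problems).** Suppose $X$ is $(0,\eta)$-private with $0<\eta\le0.47$. Put $k=\lfloor0.47/\eta\rfloor$ and $n=\lceil Ct\rceil$. Using copies $X_i,X_i'$ of $X$ and standard Gaussians $g_i$, return
$$Y=\frac{300}{k\epsilon}\sum_{i=1}^ng_i(X_i-X_i').\tag{3}$$

In each case $Y$ is linear in the Gaussian vector once everything else is fixed, so $Y$ is two-fold.

## 4 Privacy and Utility

### 4.1 Sign-Invariant Problems

**Theorem 4.1.** Let $K$ be sign-invariant and let $X$ be (ε,δ)-private. Then the output of Construction I is $(2\epsilon,\sqrt\delta)$-private, and in every sign-invariant norm
$$\mathbb E\|Y\|\le C\sqrt{\ln 2m}\;\mathbb E\|X\|.$$

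The second term of (2) absorbs a shift on all but $O(t)$ coordinates. The first term absorbs the rest by enlarging its hidden scales $b_j$, and the privacy of $X$ pays for that enlargement (Appendix B).

### 4.2 Arbitrary Problems

**Theorem 4.2.** Let $\delta>0$. The output of Construction II is (ε,δ)-private, and in every norm
$$\mathbb E\|Y\|\le C\,\frac{\eta t}{\epsilon}\;\mathbb E\|X\|.$$
In particular, the factor is $O(t)$ for every (ε,δ)-private $X$, and $O(\sqrt t)$ for every concentrated $X$.

The proof finds, inside (3), a sum of many uniform variables along any given direction in $K$ (Appendix C).

### 4.3 A Necessary Condition

The following bound applies to all noise, whether two-fold or not (Appendix D).

**Theorem 4.3.** Let $d\ge d_0$, $K\subset[-1,1]^d$ and $\operatorname{vol}K\ge1$. Every (ε,δ)-private $Y$ satisfies
$$\mathbb P\big(\|Y\|_2\le c_2\,d\sqrt m/\epsilon\big)<e^{-c_2m}.$$

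## 5 Tightness

We evaluate the framework on two case studies, both proved in Appendix E.

### 5.1 Counting Queries

**Theorem 5.1.** Let $d\ge d_0$, $K=[-1,1]^d$ and $2\le p\le\infty$. The optimal $\|\cdot\|_{(p)}$-error of (ε,δ)-private two-fold noise is
$$\Theta\Big(\frac{\sqrt{dm}}\epsilon\sqrt{\min(p,\ln m)}\Big).$$
If $\Sigma$ is deterministic, or is random but diagonal, the $\ell_\infty$ error is $\Omega(\sqrt{dm\ln d}/\epsilon)$.

Thus randomizing only the coordinate scales gains at most a constant over spherical noise. The gain requires hidden correlations.

The theorem also shows that Theorem 4.1 is optimal. Take $\epsilon=1/2$. The error $O(\sqrt{dm})$ is attained by Theorem 2.2 when $t\le\sqrt d$, and by the density proportional to $e^{-\epsilon\|x\|_\infty}$ when $t\ge d$. For small δ, two-fold noise needs error $\Omega(\sqrt{dm\ln m})$ even at privacy $(2\epsilon,\sqrt\delta)$.

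### 5.2 Queries with Consistency Constraints

For an orthogonal matrix $H$, put $\|x\|_H=\max(\|x\|_\infty,\|Hx\|_\infty)$, and let $K_H$ be its unit ball. This models $2d$ queries of sensitivity one whose true and released answers must both have the form $(x,Hx)$.

**Theorem 5.2.** For each $d\ge d_0$ there is an $H$ for which the optimal $\|\cdot\|_H$-error of two-fold noise that is (ε,δ)-private for $K_H$ is
$$\Theta\Big(\frac{\sqrt{dm}}\epsilon\sqrt{\min(t,\ln d)}\Big).$$
If $t\le\sqrt d$, some concentrated noise has error $O(\sqrt{dt}/\epsilon)$.

Taking $d\ge1/\delta$ shows that the factor $\sqrt t$ in Theorem 4.2 is optimal. Table 1 collects the results for this regime.

**Table 1.** Order of the optimal maximum error, in units of $\sqrt{d\ln(1/\delta)}/\epsilon$, for $d\ge1/\delta$.

| Noise | Counting queries | With consistency constraints |
|---|---|---|
| Unrestricted | $1$ | $1$ |
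| Two-fold | $\sqrt{\ln\ln(1/\delta)}$ | $\sqrt{\ln(1/\delta)}$ |

## 6 Related Work

**Randomized Parameters.** R²DP [1] and PLRV-O [4] optimize the law of a scalar Laplace scale. For one query under pure DP, the unrestricted optimum is the staircase distribution [3]. Liu et al. [7] use Gaussian mixtures for scalar queries. Wei et al. [5] study spherical noise, and show that the Gaussian is asymptotically optimal for mean squared error under Euclidean sensitivity. Closest to our construction, Ji and Li [6] proposed Gaussian noise with a random rank-one covariance. Wei et al. report an error in its privacy proof.

**Fixed Covariance.** Nikolov et al. [9] and Nikolov and Tang [10] prove near-optimality of correlated Gaussian noise for $\ell_2$ and $\ell_p$ error. By Theorem 5.1, no fixed covariance can be within a dimension-free factor of optimal for maximum error.

**Maximum Error.** Steinke and Ullman [11] and Ganesh and Zhao [12] reduced the Gaussian's $\sqrt{\log d}$ overhead. Dagan and Kur [13] and Ghazi et al. [14] removed it. Our separate treatment of a few exceptional coordinates recalls the correction step of [11], although here it occurs only in the analysis.

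**Techniques.** Theorem 4.3 is a small-ball, approximate-DP relative of the volume bound of Hardt and Talwar [8]. Lemma B.1 uses a fingerprinting test [17] and Montgomery-Smith's partition argument for Rademacher sums [18]. Extracting a uniform component, as in Appendix C, is a form of Nummelin splitting [19].

**Summary.** To our knowledge, earlier work has not compared the full class of centered Gaussian mixtures with unrestricted noise. The dimension-free conversions and the matching lower bounds appear to be new.

## 7 Conclusion

Two-fold noise is universal up to a factor controlled by δ alone. That factor is doubly logarithmic for sign-invariant problems, and can be a power of $\log(1/\delta)$ otherwise.

Two gaps remain. For arbitrary norms and competitors that are not concentrated, we only locate the worst-case factor between $\sqrt t$ and $t$. Also, Theorem 4.1 weakens the privacy parameters to $(2\epsilon,\sqrt\delta)$, which may be avoidable. We have not optimized constants and do not claim practical gains.

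## References

[1] M. Mohammady, S. Xie, Y. Hong, M. Zhang, L. Wang, M. Pourzandi, M. Debbabi. R²DP: A universal and automated approach to optimizing the randomization mechanisms of differential privacy for utility metrics with no known optimal distributions. CCS 2020.

[2] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[3] Q. Geng, P. Viswanath. The optimal mechanism in differential privacy. arXiv:1212.1186.

[4] Q. Yang et al. PLRV-O: Advancing differentially private deep learning via privacy loss random variable optimization. CCS 2025.

[5] Y. Wei, A. Bienstock, A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. ICML 2026.

[6] T. Ji, P. Li. Less is more: Revisiting the Gaussian mechanism for differential privacy. USENIX Security 2024.

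[7] H. Liu, A. Selvi, W. Wiesemann. Mind the gap: Mixtures of Gaussians in approximate differential privacy. arXiv:2605.28078.

[8] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.

[9] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: The sparse and approximate cases. STOC 2013.

[10] A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850.

[11] T. Steinke, J. Ullman. Between pure and approximate differential privacy. J. Privacy and Confidentiality, 2016.

[12] A. Ganesh, J. Zhao. Privately answering counting queries with generalized Gaussian mechanisms. arXiv:2010.01457.

[13] Y. Dagan, G. Kur. A bounded-noise mechanism for differential privacy. arXiv:2012.03817.

[14] B. Ghazi, R. Kumar, P. Manurangsi. On avoiding the union bound when answering multiple differentially private queries. arXiv:2012.09116.

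[15] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC 2016.

[16] B. Balle, Y.-X. Wang. Improving the Gaussian mechanism for differential privacy. ICML 2018.

[17] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.

[18] S. Montgomery-Smith. The distribution of Rademacher sums. Proc. AMS, 1990.

[19] E. Nummelin. A splitting technique for Harris recurrent Markov chains. Z. Wahrsch. Verw. Gebiete, 1978.

[20] S. Dharmadhikari, K. Joag-Dev. *Unimodality, Convexity, and Applications*. 1988.

[21] E. Lutwak, D. Yang, G. Zhang. $L_p$ affine isoperimetric inequalities. J. Differential Geom., 2000.

[22] M. Gromov. Appendix to V. Milman, G. Schechtman, *Asymptotic Theory of Finite Dimensional Normed Spaces*. 1986.

[23] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. 1991.

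[24] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. 2019.

[25] J. Vaaler. A geometric inequality with applications to linear forms. Pacific J. Math., 1979.

## Appendix A: The Score of Smoothed Noise

**Lemma A.1.** Suppose $X\pm v\preceq_{2,\delta'}X$. Let $W=X+\sigma Z$ have density $f$, and put $S=\nabla\ln f(W)$. Then $S=-\mathbb E[Z\mid W]/\sigma$, and
$$\mathbb P\big(|\langle S,v\rangle|>3+\|v\|_2^2/(2\sigma^2)\big)\le\delta'.$$

*Proof.* The formula for $S$ follows by differentiating the convolution. By Jensen's inequality,
$$\frac{f(x+v)}{f(x)}=\mathbb E\big[e^{-\langle Z,v\rangle/\sigma-\|v\|_2^2/(2\sigma^2)}\,\big|\,W=x\big]\ge e^{\langle\nabla\ln f(x),v\rangle-\|v\|_2^2/(2\sigma^2)}.$$
Let $B$ be the set where the last exponent exceeds 3. Then
$$e^3\,\mathbb P(W\in B)\le\mathbb P(W-v\in B)\le e^2\,\mathbb P(W\in B)+\delta',$$
so $\mathbb P(W\in B)\le\delta'/2$. Repeat with $-v$. ∎

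## Appendix B: Proof of Theorem 4.1

Put $s=\min(d,\lfloor t/20\rfloor)\ge1$. Privacy forces $\mu_j>0$. For each $v\in K$, the body $K$ contains the box $\prod_j[-|v_j|,|v_j|]$.

### B.1 The Shape of a Shift

**Lemma B.1.** Let $v\in K$, with coordinates ordered so that $|v_j|/\mu_j$ is nonincreasing. Then
$$\sum_{j\le s}\frac{|v_j|}{\mu_j}\le C_1\epsilon,\qquad\sum_{j>s}\frac{v_j^2}{\mu_j^2}\le\frac{C_1^2\epsilon^2}s.$$

*Proof.* Put $\xi_j=X_j/\mu_j$ and $a_j=\lfloor1/\epsilon\rfloor|v_j|/\mu_j$. By (1), $\xi$ is $(1,\sqrt\delta)$-private for shifts in $\prod_j[-a_j,a_j]$. Such shifts change its law by at most $1/2$ in total variation. Since $\mathbb P(|\xi_j|\le5)\ge4/5$, we get $a_j\le10$.

*Step 1: $\|a\|_2\le300$.* Let $\zeta_j$ be independent random signs, let $\varphi$ clip to $[-30,30]$, and put $T(x)=\sum_j\zeta_ja_j\varphi(x_j)$. Given $\xi$, both $T(\xi)$ and $T(\xi+\zeta\odot a)$ have variance at most $900\|a\|_2^2$. The first has mean zero. The second has mean at least $\sum_ja_j^2\mathbf 1\{|\xi_j|\le20\}$. By Markov's inequality, this is at least $\|a\|_2^2/2$ with probability at least $0.9$.

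Apply Chebyshev's inequality to the test $T\ge\|a\|_2^2/4$. The total variation bound gives $0.9-28800/\|a\|_2^2\le1/2$, as required.

*Step 2: blocks.* Take $W=\xi+Z$ and $S$ as in Lemma A.1. Let $J_1,\dots,J_s$ be disjoint sets of coordinates. For fixed $\zeta$, the quantity
$$\Phi=\sum_{i\le s}\Big|\sum_{j\in J_i}\zeta_ja_jS_j\Big|$$
is the maximum of $\langle S,w\rangle$ over $2^s$ vectors $w$ in the box. Each $\langle S,w\rangle$ has $L_2$ norm at most 300, and exceeds $3+300^2/2$ with probability at most $\sqrt\delta$. By Cauchy–Schwarz,
$$\mathbb E\Phi\le C+300\cdot2^s\delta^{1/4}\le C.$$

Since $\mathbb E|W_j|\le2$, integration by parts gives
$$\mathbb E|S_j|\ge|\mathbb E[S_j\tanh W_j]|=\mathbb E\cosh^{-2}W_j\ge c.$$
Average $\mathbb E\Phi$ over $\zeta$. Khintchine's and Jensen's inequalities then give
$$\sum_{i\le s}\Big(\sum_{j\in J_i}a_j^2\Big)^{1/2}\le C.$$
Taking $J_i=\{i\}$ proves the first claim. For the second, take the residue classes modulo $s$. By monotonicity, each has $\sum_{j\in J_i}a_j^2\ge s^{-1}\sum_{j>s}a_j^2$. ∎

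### B.2 Sparse Shifts

Call a density $\gamma$ *regular* if it is even, it is nonincreasing on $[0,\infty)$, and $\ln\gamma$ is 1-Lipschitz on $[0,1]$.

**Lemma B.2.** Let $\Theta$ be independent of $X$, with i.i.d. coordinates of regular density $\gamma$. Let $\Lambda\ge16C_1$. If $u\in K$ has at most $2s$ nonzero coordinates, then
$$b\odot\Theta+u\ \preceq_{5\epsilon/4,\;2\cdot4^s\delta}\ b\odot\Theta.$$

*Proof.* For scalars $\beta>0$, $w$ and $y$, we claim that
$$\frac1\beta\,\gamma\Big(\frac{y-w}\beta\Big)\le\frac{e^{2|w|/\beta}}{\beta+|w|}\,\gamma\Big(\frac y{\beta+|w|}\Big).\tag{4}$$
Put $z=|y-w|/\beta$ and $\theta=|w|/(\beta+|w|)$. Then $|y|/(\beta+|w|)\le(1-\theta)z+\theta$. If $z\ge1$, this bound is at most $z$. Otherwise it lies in $[z,\min(1,z+\theta)]$. In both cases $\gamma(y/(\beta+|w|))\ge e^{-\theta}\gamma(z)$, which gives (4).

Fix a set $B$, and let $F(x)=\mathbb P((\Lambda\mu+x)\odot\Theta\in B)$. Lemma B.1 gives $2\sum_j|u_j|/b_j\le\epsilon/4$. Multiplying (4) over the coordinates yields
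$$\mathbb P(b\odot\Theta+u\in B)\le e^{\epsilon/4}\,\mathbb EF(|X|+|u|).$$

Partition $\mathbb R^d$ into at most $4^s$ cells $O_\zeta$ according to the signs $\zeta$ on the support of $u$, counting zero as positive. The shift $\zeta\odot|u|\in K$ maps $O_\zeta$ into itself, and there it adds $|u|$ to $|x|$. Privacy of $X$ therefore gives
$$\mathbb E[F(|X|+|u|);X\in O_\zeta]\le e^\epsilon\,\mathbb E[F(|X|);X\in O_\zeta]+\delta.$$
Sum over the cells. ∎

### B.3 Small Shifts

**Lemma B.3.** Let $U$ have density $h$, let $\alpha\in\mathbb R$, and let $0<\kappa\le1$. There is a variable $\chi\in\{0,1\}$, coupled with $U$, such that $\mathbb P(\chi=0)\le80\alpha^2/\kappa^2$ and $U+\chi\alpha$ has density $(1+\Delta)h$, where
$$|\Delta|\le\kappa,\qquad\int\Delta^2h\le45\alpha^2.$$

*Proof.* Put $\beta=\pi|\alpha|/2$, so that $|\sqrt{h(x)}-\sqrt{h(x-\alpha)}|\le\beta$. Let $\lambda=(4\beta/\kappa)^2$ and $\psi=(h-\lambda)_+$. Set $\chi=1$ with probability $\psi(U)/h(U)$. Then $\mathbb P(\chi=0)\le2\lambda\le80\alpha^2/\kappa^2$.

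The new density differs from $h$ by $\psi(x-\alpha)-\psi(x)$. Wherever this difference is nonzero, $\sqrt{h(x)}\ge\sqrt\lambda-\beta\ge3\beta/\kappa$. Its absolute value there is at most $\beta(2\sqrt h+\beta)\le3\beta\sqrt h$. Hence $|\Delta|\le\kappa$ and $\int\Delta^2h\le18\beta^2\le45\alpha^2$. ∎

### B.4 Completing the Proof

**Error.** Sign-invariant norms are monotone in $|x|$, and $\|\mu\|\le\mathbb E\|X\|$ by Jensen's inequality. So $\mathbb E\|b\|\le C\,\mathbb E\|X\|$.

If $t\ge20d$, then $m=d$ and $\|Y\|\le\Lambda\|Z\|_\infty\|b\|$. Otherwise $n\le Cm$ and $\|Y\|\le4\Lambda\|g\|_\infty\|b\|$. In both cases the Gaussian maximum is independent of $b$ and has mean $O(\sqrt{\ln2m})$.

**Privacy when $t\ge20d$.** Here $s=d$, and $\Lambda Z_j$ has a regular density. Apply Lemma B.2 and note that $2\cdot4^s\delta\le\sqrt\delta$.

**Privacy when $t<20d$.** Here $t/40\le s\le t/20$. By Hoeffding's inequality and Gaussian concentration, except with probability $2\delta$, at least half of the $g_i$ satisfy $|g_i|\ge1/2$ and $\sum_i|g_i|\le2n$. Fix such a $g$.

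*The first term of (2).* The $\Gamma_j$ are now i.i.d. Their law is symmetric and unimodal, because convolution, mixing and weak limits preserve this property [20].

Let $\rho$ be the first $r$ with $|g_{I_{jr}}|\ge1/2$, so that $\mathbb P(\rho>r)\le2^{-r}$. Given the indices, the $\rho$-th summand has a $2\pi\rho^4$-Lipschitz density. The density of $\Gamma_j$ is therefore $C$-Lipschitz. Its value at zero is at least $1/32$, because $\mathbb E|\Gamma_j|\le4$. Thus $\Lambda\Gamma_j$ has a regular density once $\Lambda$ is large.

*The second term of (2).* Fix $v\in K$, ordered as in Lemma B.1, and put $q=8t/\epsilon$. For $j>s$, let $\rho_j$ be the first $r$ with $|g_{I'_{jr}}|\ge1/2$. Conditionally on the indices, apply Lemma B.3 to $U'_{j\rho_j}$ with
$$\kappa=\frac1q,\qquad\alpha_j=\frac{v_j\rho_j^2}{\Lambda\mu_j\,g_{I'_{j\rho_j}}}.$$
Do this independently for each $j$. Let $\widetilde\Gamma'$ be the result of replacing $U'_{j\rho_j}$ by $U'_{j\rho_j}+\chi_j\alpha_j$. Then
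$$Y+v=(\Lambda b\odot\Gamma+u)+\Lambda\mu\odot\widetilde\Gamma',\tag{5}$$
where $u_j=v_j$ if $j\le s$ or $\chi_j=0$, and $u_j=0$ otherwise. We have $u\in K$, and $(u,\widetilde\Gamma')$ is independent of $(X,\Gamma)$.

By Lemma B.1, for large $\Lambda$,
$$80q^2\sum_{j>s}\mathbb E\alpha_j^2\le Ct/\Lambda^2\le e^{-41}s.$$
The number of $j$ with $\chi_j=0$ is a sum of independent indicators with mean at most $e^{-41}s$. It exceeds $s$ with probability at most $e^{-40s}\le\delta$. Outside this event, $u$ has at most $2s$ nonzero coordinates.

The modified primed variables have likelihood ratio $L=\prod_j(1+\Delta_j)$ with respect to the original ones. Under the original law, the $\Delta_j$ are independent and centered, with $|\Delta_j|\le1/q$. Since $(1+x)^q\le1+qx+q^2x^2$ for $|x|\le1/q$,
$$\mathbb EL^q\le\exp\Big(45q^2\sum_j\mathbb E\alpha_j^2\Big)\le e^t.$$
Hence $\mathbb E[L;L>e^{\epsilon/2}]\le e^{t-(q-1)\epsilon/2}\le\delta$, and so $\widetilde\Gamma'\preceq_{\epsilon/2,\delta}\Gamma'$.

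*Combining the terms.* In (5), condition on $(u,\widetilde\Gamma')$ and remove $u$ by Lemma B.2. Then replace $\widetilde\Gamma'$ by $\Gamma'$, and average over $g$. For every $B$,
$$\mathbb P(Y+v\in B)\le e^{7\epsilon/4}\,\mathbb P(Y\in B)+(7+2\cdot4^s)\delta.$$
The last term is at most $\sqrt\delta$. ∎

## Appendix C: Proof of Theorem 4.2

The error bound follows from the triangle inequality and $k\ge c/\eta$. For privacy, fix $v\in K$ and put $w=kv$. In this appendix, $U$ and $U_i$ are uniform on $[-1,1]$.

**Extracting a uniform component.** The laws of $(U,X+Uw)$ and $(U,X)$ are within total variation $k\eta\le0.47$. Their minimum is therefore a measure $\frac12\psi(u,x)\,du\,P_X(dx)$ of mass at least $0.53$, where $0\le\psi\le1$ and $\psi=0$ for $|u|>1$. The image of this measure under $(u,x)\mapsto x-uw$ is dominated by $P_X$.

The set of $x$ with $\int\psi(u,x)\,du\ge1.04$ has $P_X$-measure at least $1/48$. Take two such points $x,x'$ and any $|r|\le1/25$. The inequality $yz\ge y+z-1$ on $[0,1]^2$ gives
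$$\int\psi(u,x)\,\psi(u+r,x')\,du\ge2.08-(2+|r|)\ge\tfrac1{25}.$$
Thus the law of $X-X'$ is a mixture in which a component of absolute weight $c_1>0$ has the form $W+Uw/25$, with $W$ independent of $U$.

**Summing the components.** Call $i$ *useful* if $X_i-X'_i$ comes from this component and $1\le|g_i|\le2$. If the constant in $n$ is large, then with probability at least $1-\delta/2$ the number $\ell$ of useful indices is at least $64\ln(4/\delta)$.

Condition on everything except their uniform variables. Then $Y$ is a fixed vector plus $(12/\epsilon)Tv$, where $T=\sum_{\text{useful}}g_iU_i$. It remains to show that $T+\epsilon/12\preceq_{\epsilon,\delta/2}T$.

Put $A=\sum_{\text{useful}}|g_i|\in[\ell,2\ell]$. The density $f$ of $T$ is even, log-concave, supported on $[-A,A]$, and at most $1/2$. Also $\mathbb P(T\ge3A/4)\ge8^{-\ell}$, so $f(3A/4)\ge2\cdot8^{-\ell}/\ell$. Hence
$$\ln\big(f(0)/f(3A/4)\big)\le3\ell.$$
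By concavity, $\ln f$ is 12-Lipschitz on $[-A/2,A/2]$. So $f(x)\le e^\epsilon f(x+\epsilon/12)$ for $|x|\le A/4$. Finally, Hoeffding's inequality gives $\mathbb P(|T|>A/4)\le2e^{-\ell/64}\le\delta/2$. ∎

## Appendix D: Proof of Theorem 4.3

We choose a small absolute constant $a$, and then $C_2$ large in terms of $a$. Put $s=m/(2C_2)$. Our choices of $c_0$ and $d_0$ ensure $C_2\le s\le d/C_2$. By (1), it suffices to show that every $(1,e^{-C_2s})$-private $Y$ satisfies $\mathbb P(\|Y\|_2\le r)<e^{-s}$, where $r=ad\sqrt s$. Suppose otherwise.

**Localization.** Let $Y'$ have the law of $Y$ reweighted by $\exp(-(\|y\|_2-r)_+/\sqrt d)$. The normalizing constant is at least $e^{-s}$, and a shift in $K$ changes the weight by a factor at most $e$. So $Y'$ is $(2,\delta')$-private with $\delta'=e^{1+s-C_2s}$.

Moreover, $\mathbb P(\|Y'\|_2>r+x\sqrt d)\le e^{s-x}$ for $x\ge0$. Therefore
$$(\mathbb E\|Y'\|_2^2)^{1/2}\le r+(s+2)\sqrt d\le2r.$$

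**The score is small.** Put $\sigma=r/\sqrt d=a\sqrt{ds}$ and $W=Y'+\sigma Z$, with $f$ and $S$ as in Lemma A.1. For $v\in K$, that lemma gives $\mathbb P(|\langle S,v\rangle|>4)\le\delta'$. It also bounds the $L_{2s}$ norm of $\langle S,v\rangle$ by $\sqrt{2sd}/\sigma=\sqrt2/a$. By Cauchy–Schwarz,
$$\mathbb E|\langle S,v\rangle|^s\le4^s+\sqrt{\delta'}\,(\sqrt2/a)^s\le5^s.$$
Let $L$ be the convex body with support function
$$h_L(u)=\Big(\frac1{\operatorname{vol}K}\int_K|\langle u,v\rangle|^s\,dv\Big)^{1/s}.$$
Averaging over $v\in K$ gives $\mathbb Eh_L(S)\le5$.

**The score is large.** The $L_s$ centroid inequality [21] states that $\operatorname{vol}L/\operatorname{vol}K$ is smallest when $K$ is a centered ball. For the unit ball, $L$ is a ball of radius at least $c\sqrt{s/d}$. Hence $(\operatorname{vol}L)^{1/d}\ge c\sqrt{s/d}$ for our $K$.

The anisotropic Sobolev inequality [22] states that
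$$\mathbb Eh_L(S)=\int h_L(\nabla f)\ge d\,(\operatorname{vol}L)^{1/d}\,\|f\|_{d/(d-1)}.$$
Since $\mathbb E\|W\|_2^2\le9r^2$, the ball of radius $6r$ has $f$-mass at least $3/4$. Its volume is at most $(25\sigma)^d$. Hölder's inequality gives $\|f\|_{d/(d-1)}\ge3/(100\sigma)$.

Together these bounds give $5\ge c/a$, which is false for small $a$. ∎

## Appendix E: Proofs of Theorems 5.1 and 5.2

Let $Y$ be private two-fold noise with error $R$. With probability at least $1/2$, its covariance is such that $G\sim N(0,\Sigma)$ has error at most $2R$. Fix such a $\Sigma$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and put $\tau_j=\sum_{i>j}\lambda_i$. We may write $\|G\|_2^2=\sum_i\lambda_iz_i^2$ with independent standard Gaussians $z_i$. All the norms below dominate $\|\cdot\|_{(2)}$, so
$$\tau_0=\mathbb E\|G\|_2^2\le C(\mathbb E\|G\|_2)^2\le CdR^2.$$

We use $\mathbb P(|z_i|\le x)\ge x/2$ for $0\le x\le1$. We also use Sudakov's inequality [23]: if $N$ centered, jointly Gaussian variables have pairwise $L_2$ distances at least $x$, their expected maximum is at least $cx\sqrt{\ln N}$.

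### E.1 Proof of Theorem 5.1

**Upper bound.** Spherical noise has error $O(\sqrt{dm\min(p,\ln d)}/\epsilon)$. This suffices if $p\le\ln m$ or $2t>\sqrt d$. Otherwise, apply Theorem 4.1 to the noise of Theorem 2.2 with parameters $(\epsilon/2,\delta^2)$.

**Lower bound.** We first show that
$$\tau_n\le CdR^2/q\qquad\text{for finite }q\in[2,p]\text{ and }n=\lfloor e^q\rfloor.\tag{6}$$

Sample coordinates $i_1,\dots,i_n$ independently and uniformly. Let $x_j$ be the $L_2$ distance from $G_{i_j}$ to the span of its predecessors. By the Eckart–Young theorem, $\mathbb Ex_j^2\ge\tau_n/d$.

Put $w=\mathbb E_G\max_j|G_{i_j}|$. The variables with $x_j\ge x$, together with zero, are $x$-separated. By Sudakov's inequality, the $k$-th largest $x_j^2$ is at most $Cw^2/\ln(k+1)$. Thus $n^{-1}\sum_jx_j^2\le Cw^2/q$. Minkowski's inequality gives
$$(\mathbb Ew^2)^{1/2}\le(\mathbb Ew^q)^{1/q}\le n^{1/q}\,\mathbb E\|G\|_{(q)}\le2eR,$$
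which proves (6).

Now take $q=\min(p,\frac12\ln m)$, so that $n\le\sqrt m$. With probability at least $(2\sqrt q)^{-n}$, we have $z_i^2\le1/q$ for all $i\le n$. Independently, $\sum_{i>n}\lambda_iz_i^2\le2\tau_n$ with probability at least $1/2$. Averaging over $\Sigma$,
$$\mathbb P\big(\|Y\|_2^2\le CdR^2/q\big)\ge\tfrac14(2\sqrt q)^{-\sqrt m}\ge e^{-c_2m}.$$
Theorem 4.3 gives $R\ge c\sqrt{dmq}/\epsilon$.

**Restricted covariances.** Let $p=\infty$. For diagonal $\Sigma$, Sudakov's inequality gives $\lambda_k\le CR^2/\ln(k+1)$. Hence $\|Y\|_2^2\le CdR^2/\ln d$ with probability at least $1/4$, and Theorem 4.3 gives the claim.

For deterministic $\Sigma$, the exact Gaussian privacy formula [16] and (1) force $\Sigma$ to be invertible with $v^\top\Sigma^{-1}v\le C\epsilon^2/t$ on $K$. Averaging over sign vectors gives $\operatorname{tr}\Sigma^{-1}\le C\epsilon^2/t$. By Cauchy–Schwarz, $\tau_n\ge c(d-n)^2t/\epsilon^2$. Apply (6) with $q=\frac12\ln d$. ∎

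### E.2 Proof of Theorem 5.2

**Concentrated noise.** Suppose $t\le\sqrt d$. Let $\xi\in\mathbb R^{2d}$ be the noise of Theorem 2.2 plus independent coordinates $\varrho U_j$, where $U_j$ has density $h$ and $\varrho=\pi\sqrt{dt}/\epsilon$.

Let $f$ be the density of the added vector. A shift $v\in[-1,1]^{2d}$ changes its law in total variation by at most
$$\big\|\partial_v\sqrt f\big\|_{L_2}=\frac{\pi\|v\|_2}{2\varrho}\le\frac\epsilon{\sqrt t}.$$
So $\xi$ is concentrated for the cube.

Put $Jx=(x,Hx)$. Let $\Pi(y)$ be the $x$ that minimizes $\|y-Jx\|_\infty$, with ties broken by $\|y-Jx\|_2$. Then $\Pi(\xi)+v=\Pi(\xi+Jv)$. By post-processing, $\Pi(\xi)$ is concentrated for $K_H$. Also $\|\Pi(\xi)\|_H\le2\|\xi\|_\infty\le C\sqrt{dt}/\epsilon$.

**Upper bound.** If $t\le\ln d$, apply Theorem 4.2 to $\Pi(\xi)$. Otherwise use spherical noise.

**Choice of $H$.** For a partition of the coordinates, consider the orthogonal projection that averages within each class. We claim that some $H$ satisfies
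$$\|P'HP\|_{\mathrm{HS}}^2\le\tfrac14C_3\ln M\tag{7}$$
for all integers $2\le M\le\sqrt d$ and all such projections $P,P'$ with at most $M$ classes. Here $C_3\ge2$ is an absolute constant.

Take $H$ uniformly from $SO(d)$. The function $H\mapsto\|P'HP\|_{\mathrm{HS}}$ is 1-Lipschitz and has mean square at most $M^2/d\le1$. By concentration on $SO(d)$ [24], it exceeds $1+x$ with probability at most $e^{-cdx^2}$. There are at most $M^{2d}$ pairs of partitions. Taking $x=C\sqrt{\ln M}$ makes the total failure probability at most $\sum_{M\ge2}M^{-d}<1$.

The isometry $J/\sqrt2$ maps $K_H$ onto a central section of a cube of side $\sqrt2$. Central sections of the unit cube have volume at least one [25]. So $\operatorname{vol}K_H\ge1$, and Theorem 4.3 applies to $K_H$.

**Eigenvalue decay.** Fix an integer $M\in[2,\sqrt d]$. By Sudakov's inequality, the coordinates of $G$ are covered by $M$ balls of $L_2$ radius $\theta=CR/\sqrt{\ln M}$. The same holds for $HG$. The corresponding projections satisfy
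$$\mathbb E\|G-PG\|_2^2\le d\theta^2,\qquad\mathbb E\|HG-P'HG\|_2^2\le d\theta^2.$$
Put $T=H^\top P'HP$. The identity
$$I-T=H^\top(I-P')H+H^\top P'H(I-P)$$
gives $\mathbb E\|(I-T)G\|_2^2\le4d\theta^2$.

By (7), at most $C_3\ln M$ singular values of $T$ exceed $1/2$. Hence at most that many singular values of $I-T$ are below $1/2$. It follows that $\tau_{\lfloor C_3\ln M\rfloor}\le16d\theta^2$.

For $0\le j\le\ln d$, take $M=\lfloor e^{j/C_3}\rfloor$, and use the bound on $\tau_0$ if $M<2$. This gives $\tau_j\le CdR^2/(j+1)$. Consequently,
$$\lambda_j\le\tfrac2j\,\tau_{\lfloor j/2\rfloor}\le CdR^2/j^2\qquad(1\le j\le\ln d).$$

**Lower bound.** Put $n=\lfloor\min(c_2m/4,\ln d)\rfloor$. The event that $|z_j|\le j/n$ for all $j\le n$ has probability at least $n!/(2n)^n\ge(2e)^{-n}$. On this event, $\sum_{j\le n}\lambda_jz_j^2\le CdR^2/n$. Independently, the remaining terms sum to at most $2\tau_n$ with probability at least $1/2$. Therefore
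$$\mathbb P\big(\|Y\|_2^2\le CdR^2/n\big)\ge\tfrac14(2e)^{-n}\ge e^{-c_2m}.$$
Theorem 4.3 gives $R\ge c\sqrt{dmn}/\epsilon$, and $n\ge c\min(t,\ln d)$. ∎
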